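# A Direct Proof of the PAC-Bayes Bound for Several Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the PAC-Bayes bound for several priors of Ambroladze, Parrado-Hernández and Shawe-Taylor, and of their bounds for linear classifiers with a learnt Gaussian prior. The constants and the setting are theirs: zero-one loss, an i.i.d. sample, and finitely many priors chosen independently of the examples on which the bound is evaluated. The usual proofs control a relative entropy for each classifier and then pass to the posterior by joint convexity. We avoid that intermediate quantity, and with it the convexity lemma. Apart from Markov's inequality, the only estimates needed are that a sum of nonnegative terms is at least any one of them and that $\ln x\le x-1$.

## 1 Introduction

A support vector machine (SVM) selects a linear classifier in a feature space whose dimension may be infinite, so a useful guarantee on its error should not depend on that dimension. PAC-Bayes analysis [11] provides such guarantees. Its relative entropy form is due to Langford and Seeger [8, 14] and was applied to margin classifiers in [7, 9]. Ambroladze, Parrado-Hernández and Shawe-Taylor [1] refined this application by learning the direction of the prior from part of the sample and allowing several choices of its length.

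The proofs in [1] quote the Langford–Seeger theorem, which contains nearly all of the difficulty. The shortest proofs of that theorem known to us [2, 3, 5, 7, 10] combine Markov's inequality with three lemmas:

- an estimate for the relative entropy between the empirical and true errors of one classifier;
- the joint convexity of that relative entropy;
- a change of measure inequality.

Stronger bounds are available through regret bounds for betting algorithms [6], at the cost of more machinery.

Our purpose is to prove the results of [1] without quoting any of these. The earlier arguments in effect give every classifier its own optimal Chernoff parameter, and then need convexity to combine the results. We choose one parameter for all classifiers after seeing the posterior. The quantities to be averaged are then linear in the empirical and true errors, and the bound follows from one chain of inequalities. The probabilistic first step is taken from Langford [7]. The contribution is the deterministic argument that follows it, and no new bound is claimed.

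Section 2 fixes the notation. Section 3 proves the bound for several priors and specialises it to linear classifiers. Section 4 compares the proof with earlier ones and credits its ingredients, and Section 5 concludes.

## 2 PAC-Bayes Bound

Let $D$ be a distribution on $\mathcal X\times\{-1,1\}$, and let $S\sim D^m$ be a sample of size $m\ge1$. Classifiers $c$ range over a measurable space, and $c(x)$ is jointly measurable in $c$ and $x$.

**Definition (True error)** For a classifier $c$ and a distribution $Q$ over classifiers,
$$c_D=\Pr_{(x,y)\sim D}(c(x)\ne y),\qquad Q_D=E_{c\sim Q}\,c_D .$$

**Definition (Empirical error)** Likewise,
$$\hat c_S=\frac1m\,\#\{i: c(x_i)\neq y_i\},\qquad \hat Q_S=E_{c\sim Q}\,\hat c_S .$$

The two errors are compared through the binary relative entropy, with its arguments ordered as in [7]:
$$\mathrm{kl}(a\|q)=a\ln\frac aq+(1-a)\ln\frac{1-a}{1-q}.$$
We use the conventions $0\ln0=0$, $0^0=1$, $0/0=1$, and $a/0=\infty$ for $a>0$. If $Q$ has a density $g$ with respect to $P$, then $\mathrm{KL}(Q\|P)=E_Q\ln g$. Otherwise $\mathrm{KL}(Q\|P)=\infty$. A statement holds with probability at least $1-\delta$ if it holds throughout a measurable event of at least that probability.

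The Langford–Seeger theorem says that for a fixed prior $P$ and $\delta\in(0,1]$, with probability at least $1-\delta$, every $Q$ satisfies
$$m\,\mathrm{kl}(\hat Q_S\|Q_D)\le \mathrm{KL}(Q\|P)+\ln\frac{m+1}{\delta}.$$
We do not assume this result. It is the case $J=1$ of Theorem 3.1 below.

For linear classifiers, let $\phi$ be a measurable feature map into a separable Hilbert space with a fixed orthonormal basis. A weight vector $\theta$ defines the classifier $c_\theta(x)=\operatorname{sign}\langle\theta,\phi(x)\rangle$, with $\operatorname{sign}0=1$. Write $N_\alpha$ for the law of $\theta=\alpha+\xi$, where $\xi$ has independent standard normal coordinates. The posterior in [1] is $N_{\mu w}$, for a direction $w$ and a scale $\mu>0$. Its errors are denoted by $\hat Q_S(w,\mu)$ and $Q_D(w,\mu)$.

In infinite dimension, $N_\alpha$ is a measure on coordinate sequences. The inner product of $\theta$ with a fixed vector is then an almost surely convergent series, and we define it everywhere as the upper limit of the partial sums.

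## 3 Proving the PAC-Bayes Bound for several priors

The following result is Theorem 3.2 of [1].

**Theorem 3.1 (Bound for several priors)** *Fix, independently of $S$, priors $P_1,\dots,P_J$ and positive weights $\pi_1,\dots,\pi_J$ with sum 1. For every $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$ over $S\sim D^m$, all posteriors $Q$ and all indices $j$ satisfy*
$$\mathrm{kl}(\hat Q_S\|Q_D)\le\frac{\mathrm{KL}(Q\|P_j)+\ln\frac{m+1}{\delta}+\ln\frac1{\pi_j}}{m}.$$

**Proof** For a classifier $c$, let $k=m\hat c_S$ be its number of errors, and let
$$b=\binom mk c_D^{\,k}(1-c_D)^{m-k}$$
be the probability of that number. Each value of $k$ with positive probability contributes exactly 1 to $E_S(1/b)$, so $E_S(1/b)\le m+1$. Put $Z_j=E_{c\sim P_j}(1/b)$. Exchanging the expectations and applying Markov's inequality, we have with probability at least $1-\delta$
$$\sum_j\pi_jZ_j\le\frac{m+1}{\delta}.\tag{1}$$

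Fix a sample satisfying (1), an index $j$ and a posterior $Q$. We may assume that $\mathrm{KL}(Q\|P_j)<\infty$. Set
$$g=\frac{dQ}{dP_j},\qquad u=\frac{\hat Q_S}{Q_D},\qquad v=\frac{1-\hat Q_S}{1-Q_D},\qquad t=u\,c_D+v\,(1-c_D).$$
The numbers $u$ and $v$ do not depend on $c$, so linearity of expectation gives
$$E_Q\,t=1,\qquad E_Q\ln\big(u^kv^{m-k}\big)=m\,\mathrm{kl}(\hat Q_S\|Q_D).\tag{2}$$
Keeping one term in the binomial expansion of $t^m$ gives
$$b\,u^kv^{m-k}\le t^m.\tag{3}$$
By (2), (3) and $\ln x\le x-1$,
$$
\begin{aligned}
m\,\mathrm{kl}(\hat Q_S\|Q_D)-\mathrm{KL}(Q\|P_j)-\ln Z_j
&=E_Q\ln\frac{u^kv^{m-k}}{gZ_j}\\
&\le E_Q\Big[m\ln t+\ln\frac1{bgZ_j}\Big]\\
&\le E_Q\Big[m(t-1)+\frac1{bgZ_j}-1\Big]\le0 .
\end{aligned}\tag{4}
$$
The last step uses $E_Q\,t=1$ and $E_Q\frac1{bg}=\int_{g>0}\frac1b\,dP_j\le Z_j$. Since (1) gives $Z_j\le (m+1)/(\delta\pi_j)$, this is the required bound.

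It remains to check that these expressions are well defined at boundary values. As $1\le Z_j<\infty$, both $b$ and $g$ are positive $Q$-almost surely. If $Q_D\in\{0,1\}$, then $b>0$ forces $\hat c_S=c_D=Q_D$ almost surely, so $u=v=1$. Thus $u,v$ are always finite and (2) holds. Also, $u=0$ forces $k=0$ and $v=0$ forces $k=m$, almost surely. Hence $u^kv^{m-k}>0$, and $t>0$ by (3). The first and last integrands in (4) are integrable, and the middle one lies between them. ∎

We now let part of the sample determine the priors, as proposed in [1].

**Corollary 3.2 (Prior PAC-Bayes Bound for linear classifiers)** *Let $0\le r<m$, and let $R$ consist of the last $r$ examples of $S\sim D^m$. Let the vector $w_r$ be a measurable function of $R$, such as the normalised SVM solution, and fix real numbers $\eta_1,\dots,\eta_J$. For every $D$ and $\delta\in(0,1]$, with probability at least $1-\delta$, all vectors $w$, all $\mu>0$ and all $j$ satisfy*
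$$\mathrm{kl}\big(\hat Q_{S\setminus R}(w,\mu)\,\|\,Q_D(w,\mu)\big)\le\frac{\frac12\|\eta_jw_r-\mu w\|^2+\ln\frac{m-r+1}{\delta}+\ln J}{m-r}.$$

**Proof** Given $R$, the priors $P_j=N_{\eta_jw_r}$ are fixed and $S\setminus R$ has law $D^{m-r}$. Apply Theorem 3.1 to this sample with $\pi_j=1/J$. The event (1) is jointly measurable in $R$ and $S\setminus R$, so averaging over $R$ preserves the confidence $1-\delta$.

To compute the divergence, put $\alpha=\mu w$, $\beta=\eta_jw_r$ and $d=\alpha-\beta$. The density of $N_\alpha$ with respect to $N_\beta$ is
$$g(\theta)=\exp\big(\langle d,\theta-\beta\rangle-\tfrac12\|d\|^2\big).\tag{5}$$
Under $N_\alpha$ we have $\theta-\beta=d+\xi$. Therefore
$$\mathrm{KL}(N_\alpha\|N_\beta)=\tfrac12\|d\|^2+E\langle d,\xi\rangle=\tfrac12\|d\|^2 .$$

In finite dimension, (5) is the quotient of two Gaussian densities. In infinite dimension it is the Cameron–Martin formula, which can be checked as follows. Under $N_\beta$, the function $g$ is the density quotient for the first $n$ coordinates times an independent lognormal factor of mean 1. The measures $g\,dN_\beta$ and $dN_\alpha$ thus have the same marginal on the first $n$ coordinates for every $n$, so they coincide. ∎

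This is Corollary 3.3 of [1], with the uniformity in $w$, $\mu$ and $j$ made explicit. In particular, $w$ may be trained on the whole of $S$. Taking $J=1$ gives Corollary 3.1 of [1], and taking also $r=0$ and $\eta_1=0$ gives its Corollary 2.2.

## 4 Comparison with earlier proofs

Conditioning on $R$ and computing the Gaussian divergence are as in [1]. Pooling the priors in (1) is a familiar substitute for the union bound (see, for example, [12]). The comparison therefore concerns the bound for one prior.

The usual short proof [2, 5, 10] applies Markov's inequality together with three separate facts:
$$\mathrm{kl}(\hat Q_S\|Q_D)\le E_Q\,\mathrm{kl}(\hat c_S\|c_D),\tag{6}$$
$$m\,E_Q\,\mathrm{kl}(\hat c_S\|c_D)\le \mathrm{KL}(Q\|P)+\ln E_P\,e^{m\,\mathrm{kl}(\hat c_S\|c_D)},\tag{7}$$
$$E_S\,e^{m\,\mathrm{kl}(\hat c_S\|c_D)}\le\sum_{k=0}^m\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\le m+1.\tag{8}$$
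A self-contained account has to prove each of them. For (6), this means establishing the joint convexity of $\mathrm{kl}$, through its Hessian or the log-sum inequality, and applying Jensen's inequality in two variables.

The closest argument to ours is Langford's [7], from which we take the statistic $1/b$ and the bound on its mean. That argument continues with the Chernoff bound $b\le e^{-m\,\mathrm{kl}(\hat c_S\|c_D)}$, inequality (6), and a change of measure. Table 1 sets the three proofs side by side.

| Step | Langford [7] | Exponential moment [2, 5, 10] | Theorem 3.1 |
|---|---|---|---|
| Markov's inequality is applied to | $E_P(1/b)$ | $E_P\,e^{m\,\mathrm{kl}(\hat c_S\Vert c_D)}$ | $E_P(1/b)$ |
| Binomial estimate | Chernoff bound | moment bound (8) | one term of $t^m$ |
| Relative entropy of each classifier | needed | needed | absent |
| Joint convexity lemma (6) | needed | needed | absent |
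| Remaining inequality | $\mathrm{KL}\ge0$ for an auxiliary distribution | Donsker–Varadhan or Jensen, for (7) | $\ln x\le x-1$, applied to two terms |

*Table 1: Ingredients of the three proofs for a single prior.*

The saving comes from how (3) is used. The Chernoff bound on $b$ is itself (3) with $u=\hat c_S/c_D$ and $v=(1-\hat c_S)/(1-c_D)$. That choice makes $t=1$ for every classifier, but it leaves a nonlinear function of $(\hat c_S,c_D)$ to be averaged, which is why (6) is needed. We require $t=1$ only on average. This costs the term $m\ln t$, which disappears in the same line that performs the change of measure.

The individual devices are known. Using $\ln x\le x-1$ for a change of measure is the textbook proof of Gibbs' inequality. For a ratio $u/v$ fixed before the sample is drawn, $u^kv^{m-k}/t^m$ is the statistic behind Catoni's bound [4, Theorem 1.2.6]. Optimising that ratio recovers $\mathrm{kl}$, as observed in [5, Proposition 2.1]. Rodríguez-Gálvez, Thobaben and Skoglund [13] start from the Langford–Seeger theorem and derive bounds that are linear in the errors and uniform in the parameter. Our argument runs in the opposite direction: (3) holds for all $u,v\ge0$ at once, so they may be chosen after the posterior, and the theorem follows. We have not seen the proof (2)–(4) elsewhere.

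The argument also needs less information about the sample than the computation in (8), since the formula for $b$ is inessential. Suppose that the examples are independent but not identically distributed. Let $c$ err on the $i$th example with probability $p_i$, and put $c_D=\frac1m\sum_ip_i$. Let $b$ again be the probability of the observed number of errors, so that (1) is unchanged. With $t_i=up_i+v(1-p_i)$, the product $\prod_it_i$ is the mean of $u^{k'}v^{m-k'}$, where $k'$ counts the errors on a fresh sample. Hence $b\,u^kv^{m-k}\le\prod_it_i$. Since $\sum_iE_Qt_i=m$, the chain (4) goes through with $\sum_i\ln t_i$ in place of $m\ln t$.

## 5 Conclusions

We have proved the bounds of [1] for several priors and for learnt Gaussian priors, with the original constants and uniformly over posteriors. Choosing a single parameter from the errors of the posterior removes the relative entropy of individual classifiers from the proof, together with the joint convexity lemma. What remains is Langford's counting step, one term of a binomial expansion, and $\ln x\le x-1$. The factor $m+1$ is that of [1]. Maurer's improvement to $2\sqrt m$ for $m\ge8$ [10] uses a finer binomial estimate and has not been reproved here.
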